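# On the approximation of minimax regret rules with many treatments in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guggenberger and Huang (2025) show that fictitious play on a grid of mean vectors approximates minimax regret. Their result has no rate, and the grid is exponentially large in the number $T$ of treatments. We remove this exponential dependence. For arbitrary sample sizes and arbitrary interval restrictions on the means, we construct a rule whose maximal regret exceeds the minimax regret value by at most $\varepsilon$ times the scale of the sampling error. With $N$ observations, applying the rule takes $O(N+T\log T)$ operations plus a number that depends on $\varepsilon$ only. With unbalanced samples, and when testing innovations, this gives a factor $1+\varepsilon$. Under linear restrictions that link pairs of means, approximating the value within any constant factor is NP-hard.

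## 1 Introduction

A policymaker observes $N_t$ outcomes under each of $T$ treatments and must then decide which treatment to implement. Following Manski (2004), she evaluates a rule by its maximal regret. The optimal rule is known for balanced samples with unrestricted means (Schlag (2006), Stoye (2009), Chen and Guggenberger (2024)) and for one innovation tested against a status quo (Stoye (2009)). With unbalanced samples, several innovations, or a priori information on the means, one generally has to compute it; see also Masten (2023).

Guggenberger and Huang (2025, GH from now on) place a grid on nature's parameter space and run a variant of Robinson's (1951) fictitious play. By their Proposition 1, maximal regret converges to the value of the discretized game. By their Lemma 1, that value converges to the minimax regret value $V$ as the grid is refined. Neither result has a rate, and with step size $1/p$ each iteration searches $(p+1)^T$ mean vectors. GH point out that their procedure, like all others known to them, has a cost that is exponential in the dimension.

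This paper shows that the exponential dependence can be avoided. Let each mean be restricted to an arbitrary interval, and let $\rho\le1$ be the scale of the sampling error defined in (2.3) below. Theorem 1 provides a rule with maximal regret at most $V+\varepsilon\rho$ on the original, undiscretized parameter space. Applying it to a sample of size $N$ takes
$$O(N+T\log T)+\exp(\operatorname{poly}(1/\varepsilon))$$
operations, including all the work of finding the rule. The value $V$ can be computed to the same accuracy in time almost quadratic in $N+T$. In the two leading examples of GH, extended to any $T$ and any sample sizes, $V$ is of order $\rho$, so the error is relative. The dependence on $\varepsilon$ is far too large for practical use: the contribution concerns the complexity of the problem.

The proof reduces the problem to a game in which the number of nature's actions is bounded in terms of $\varepsilon$ alone. There are three obstacles.

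First, precisely measured treatments cannot be treated as known, because there may be so many that the apparent winner is badly overestimated. We replace all of them by one outside option, valued at a lower confidence bound, and show that nature can actually enforce this bound.

Second, rounding the sample sizes creates errors that accumulate across treatments. We instead mix the observations with coin flips. This produces larger samples from a problem in which all regrets are multiplied by a common factor close to one.

Third, rounding the means also creates accumulating errors. We perturb the bias of the coins at random, so that the data look, up to an exponentially small error, as if the means were on a grid.

Some restriction on the parameter space is needed if one wants to compute $V$. Proposition 3 shows that once inequalities linking two means are allowed, $V$ cannot be approximated within any constant factor in polynomial time unless P = NP.

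The closest work on computation besides GH is Aradillas Fernández et al. (2025). They use mirror descent and obtain a number of iterations that is logarithmic in the size of a finite menu of rules or states, but each iteration runs through the whole menu. Montiel Olea and Zubova (2026) apply a stochastic version to a bounded normal mean. We solve the reduced game by the same method, which goes back to smooth fictitious play (Fudenberg and Levine (1995), Freund and Schapire (1999)). Unsmoothed fictitious play can be very slow; see Abernethy, Lazarsfeld, and Wibisono (2026). Joo (2025) studies several treatments in location models and searches numerically for a least favorable prior from many starting points. In a model with additive noise of arbitrary known distribution, Mahdian, Mao, and Wang (2022) give an efficient rule whose maximal regret is within a constant factor, 57000, of the optimum. We know of no earlier procedure that attains arbitrary accuracy with unbalanced samples in time polynomial in $T$.

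Several tools in the reduction are borrowed. Rounding and grouping are standard in approximation schemes (e.g. Hochbaum and Shmoys (1987)). The change of measure in Lemma 2 is that of Wolfowitz's (1957) strong converse. The moment identity in Lemma 3 comes from dithered quantization (Gray and Stockham (1993)). Enlarging a sample is related in spirit to the sample amplification of Axelrod et al. (2020).

Section 2 presents the model, the reduction, and the main theorem. Section 3 treats the examples and the hardness result, and Section 4 concludes. All proofs are collected in the Appendix.

## 2 The model, its reduction, and an algorithm based on smooth fictitious play

There are $T\ge2$ treatments. The sample $w_N$ consists of $N_t\ge0$ Bernoulli$(\mu_t)$ outcomes for each $t$, all independent, and $N=\sum_tN_t$. A rule $\delta$ maps samples to probability distributions over treatments. Regret and the minimax regret value are
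$$R(\delta,\mu)=\max_t\mu_t-\sum_t\mu_tE_\mu\delta_t(w_N),\qquad V=\inf_\delta\max_{\mu\in M}R(\delta,\mu).\tag{2.1}$$
Except in Subsection 3.1, the parameter space is
$$M=[a_1,b_1]\times\dots\times[a_T,b_T]\subset[0,1]^T.\tag{2.2}$$
A status quo with known mean has $a_t=b_t$. Label the treatments with $a_t<b_t$ as $1,\dots,T'$, where $T'\ge1$ and $N_1\le\dots\le N_{T'}$. Reading division by zero as $\infty$, define
$$\rho=\min\Big\{1,\ \max_{t\le T'}\sqrt{\log(1+t)/N_t}\Big\}.\tag{2.3}$$
We repeatedly use that
$$\rho<1\quad\text{implies}\quad N_t\rho^2\ge\log(1+t)\ \text{ for all }t\le T'.\tag{2.4}$$

For $t\le T'$ let $\hat\mu_t$ be the sample mean, or $1/2$ if $N_t=0$. For $t>T'$ let it be the known mean. The empirical success (ES) rule picks a treatment with the largest $\hat\mu_t$. Put $Z=\max_t|\hat\mu_t-\mu_t|$. The following bound is of a standard kind; compare Manski and Tetenov (2016).

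**Lemma 1.** *For all $\mu\in M$, $E_\mu Z^2\le2\rho^2$. Hence the ES rule has regret at most $2\sqrt2\rho$, and $V\le3\rho$.*

We measure cost in exact real arithmetic. One operation is an arithmetic step, a comparison, a memory access, an evaluation of an elementary function, or a draw from a uniform or binomial distribution. We also allow integer parts of numbers that are polynomially bounded in $N$ and $1/\varepsilon$. The letter $C$ denotes absolute constants, and $\operatorname{kl}(p,q)$ is the Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(q)$.

### 2.1 Approximation via reduced games

Given $\varepsilon\in(0,1]$, set
$$\eta=1/\lceil100/\varepsilon\rceil,\quad B=\eta^{-11},\quad L=\eta^{-13},\quad D=3L,\quad N_*=\eta^{-16},\quad\omega=\rho\eta^{-9}.$$
Let $c=\max_ta_t$, attained by treatment $t_0$. Thus $t_0$ guarantees a mean of at least $c$.

Call $t$ *negligible* if $b_t\le c+\eta\rho$. This includes all treatments with known mean. If every treatment is negligible, always picking $t_0$ has regret at most $\eta\rho$, and Theorem 1 below holds with that rule and $\hat V=0$. We exclude this case from now on. Define
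$$u=c+\eta\rho/2,\qquad\phi(v)=(1-\eta)v+\eta u,\qquad\tau=\eta^2\rho/2.$$
Then $\phi(c)=c+\tau$, and for every nonnegligible $t$,
$$\phi([a_t,b_t])\subset[a_t+\tau,\,b_t-\tau].\tag{2.5}$$

A nonnegligible treatment is *precise* if $N_t\rho^2>B$. Every other nonnegligible treatment $t$ is placed in bin number $\lfloor b_t/\eta\rfloor$. A bin is *crowded* if it has more than $e^{B/\eta}$ members. By (2.4), this can happen only if $\rho=1$. The members of uncrowded bins are the *core* treatments. There are at most $(1+1/\eta)e^{B/\eta}\le e^L$ of them.

We round sample sizes upward. If $t$ is precise, or is a core treatment with $N_t\ge N_*$, let $m_t=\lfloor(1+\eta/4)^j\rfloor$, where $j$ is the smallest integer with $(1+\eta/4)^j\ge N_t$. For the other core treatments let $m_t=N_t$. In both cases $N_t\le m_t\le(1+\eta/4)N_t$.

**Definition (outside option).** *An outside option is a triple $(x,y,o)$ of one of the following kinds.*

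*(a) The triple $(c,c,t_0)$.*

*(b) The triple $(c,j\eta,t_0)$, where bin $j$ is crowded.*

*(c) A triple obtained as follows from a precise treatment $t$ and a possible value of $\hat\mu_t$. Let $y$ be the point of $[c,b_t]$ closest to $\hat\mu_t$, and put*
$$A_t=\{s\text{ precise}:m_s=m_t,\ b_s\ge b_t\},\qquad\beta_t=(1+\eta/4)\log|A_t|+\eta^4\rho^2N_t.$$
*Let $x$ be the smallest of the numbers $\max\{c,y-i\eta\rho\}$, $i=0,1,\dots$, that satisfies $N_t\operatorname{kl}(y,x)\le\beta_t$. Let $o=t$ if $x>c$, and $o=t_0$ otherwise.*

The interpretation is that treatment $o$ delivers about $x$ or more, while no treatment outside the core has a mean much above $y$.

Next we define local grids. Let $\psi(v)=\arcsin\sqrt v$. For a level $z\in[0,\pi/2]$ put
$$\sigma=\max\{\eta\sqrt\rho/2,\ \tfrac12\sin2z-3\omega\},\qquad\xi=\eta^6\rho\sigma,\qquad h=2\xi/D,$$
$$W=\{v\in[0,1]:|\psi(v)-z|\le3\omega\},\qquad\Gamma=\{v\in h\mathbb Z:\operatorname{dist}(v,W)\le\xi\},$$
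and $\Gamma_t=\Gamma\cap(a_t,b_t)$. Since $\sigma\le1/2$, we have $\xi<\tau$.

**Definition (reduced game).** *A reduced game $G$ is specified by an outside option, a level $z$, and a possibly empty set $S$ of core treatments with $\Gamma_t\ne\emptyset$. Nature picks $\gamma\in\prod_{t\in S}\Gamma_t$. The policymaker observes independent $X_t\sim\operatorname{Bin}(m_t,\gamma_t)$, $t\in S$, and picks $i\in S\cup\{0\}$. With $\gamma_0=\phi(x)$, her loss is*
$$\Lambda(i,\gamma)=\max\Big\{\phi(y),\ \max_{t\in S}\gamma_t\Big\}-\gamma_i.\tag{2.6}$$
*The minimax risk of $G$ is denoted by $v(G)$.*

No reduced game is appreciably harder than the original problem.

**Lemma 2.** *Every reduced game satisfies $0\le\phi(y)-\phi(x)\le\rho$ and $v(G)\le V+\eta\rho$.*

The next lemma lets the policymaker act as if the means were on the grid. Let $\zeta$ be a sum of $D$ independent variables, each uniform on $[-h/2,h/2]$, so that $|\zeta|\le\xi$.

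**Lemma 3.** *Let $\xi<\theta<1-\xi$ and $m\xi^2\le\theta(1-\theta)/4$. There is a random variable $\gamma$ with values in $h\mathbb Z\cap[\theta-\xi,\theta+\xi]$ such that the mixture distributions $\operatorname{Bin}(m,\theta+\zeta)$ and $\operatorname{Bin}(m,\gamma)$ are within total variation distance $2^{1-D}$.*

**Comment.** The error is exponentially small in $D$, whereas the step size $h$ shrinks only like $1/D$. This is why a grid with polynomially many points in $1/\eta$ can serve $e^L$ treatments at once.

### 2.2 Algorithm and its finite sample properties

In a reduced game, put two treatments of $S$ in the same *class* if they have the same $m_t$ and the same $\Gamma_t$. The *histogram* of $\gamma$ records how many treatments of each class sit at each grid point. Let $\mathcal H$ be the set of histograms, and let $\nu_H$ be the uniform distribution on the vectors with histogram $H$.

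**Algorithm 1 (smooth fictitious play in a reduced game).**

**Initialization.** Set $Q=|\mathcal H|+1$, $J=\lceil32\eta^{-20}\log Q\rceil$, and $\alpha=\sqrt{8(\log Q)/J}$.

**Iteration.** For $n=1,\dots,J$:

i) Nature plays $\nu^n=\sum_Hp_H^n\nu_H$, where the probabilities $p_H^n$ are proportional to $\exp(\alpha\sum_{j<n}g_H^j)$.

ii) The policymaker plays the Bayes response $\delta^n$. It picks uniformly among the actions $i\in S\cup\{0\}$ for which $\gamma_i$ has the largest posterior mean under $\nu^n$.

iii) For each $H$, draw $\gamma$ from $\nu_H$, then $X$ given $\gamma$, and then $i$ from $\delta^n(X)$. Set $g_H^n=\Lambda(i,\gamma)/(8\omega)$.

**Output.** The rule $\delta^n$ for a uniformly drawn $n\le J$, and the number $\hat v=8\omega J^{-1}\sum_n\sum_Hp_H^ng_H^n$.

**Proposition 1.** *For every reduced game $G$ the following hold.*

*(i) Every action that some $\delta^n$ can pick has loss in $[0,8\omega]$ at every $\gamma$.*

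*(ii) Averaged over the draws of the algorithm, the output rule has risk at most $v(G)+\eta\rho$ at every $\gamma$. Also, $v(G)-\eta\rho\le E\hat v\le v(G)$.*

*(iii) We have $J\le\eta^{-C}$. Running the algorithm and applying its output to a given $X$ takes at most $\exp(\eta^{-C})$ operations.*

To use this in the original problem we manufacture data for the reduced game. For a core treatment $t$ and $|\zeta|\le\tau$, a *synthetic draw with shift $\zeta$* is obtained as follows. With probability $1-\eta$, take the next unused observation on $t$, or $0$ if none is left. With probability $\eta$, flip a coin with success probability $u+\zeta/\eta\in[c,c+\eta\rho]\subset[0,1]$. With an unlimited supply of observations, such draws would be independent Bernoulli$(\phi(\mu_t)+\zeta)$.

**Algorithm 2 (the rule $\delta^\varepsilon$).** Given the sample:

i) Consider the outside options of kinds (a) and (b), and those of kind (c) at the observed values of $\hat\mu_t$. Select one with the largest $y$, breaking ties in a fixed order.

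ii) For each core $t$, let $q_t=\lfloor\eta N_t/4\rfloor$ if $N_t\ge N_*$, and $q_t=0$ otherwise. Let $\tilde\theta_t$ be the mean of $q_t$ synthetic draws with shift $0$, or $1/2$ if $q_t=0$. Set $z=\max_t\psi(\tilde\theta_t)$, or $z=0$ if the core is empty, and
$$S=\{t\text{ core}:\psi(\tilde\theta_t)\ge z-2\omega,\ \Gamma_t\ne\emptyset\}.$$
This specifies a reduced game $G$.

iii) For each $t\in S$, draw an independent copy $\zeta_t$ of the variable $\zeta$ in Lemma 3. Let $X_t$ be the sum of $m_t$ further synthetic draws with shift $\zeta_t$.

iv) Run Algorithm 1 on $G$ and apply its output to $X$, obtaining an action $i$. Put $t'=i$ if $i\in S$, and $t'=o$ if $i=0$.

v) Assign $t'$ if $\hat\mu_{t'}\ge\max_t\hat\mu_t-\rho/\eta$. Otherwise follow the ES rule.

Let $\delta^\varepsilon(w_N)$ be the distribution of the assigned treatment given the sample. The main result is the following.

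**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $T$, all sample sizes, all $M$ as in (2.2), and all $\varepsilon\in(0,1]$.*

*(i) The rule $\delta^\varepsilon$ satisfies*
$$\max_{\mu\in M}R(\delta^\varepsilon,\mu)\le V+\varepsilon\rho,$$
*and Algorithm 2 takes at most $C(N+T\log T)+\exp((2/\varepsilon)^C)$ operations.*

*(ii) For $\lambda\in(0,1/2]$, a number $\hat V$ with $P(|\hat V-V|>\varepsilon\rho)\le\lambda$ can be computed in at most $(N+T)^2\log((N+T)/\lambda)\exp((2/\varepsilon)^C)$ operations.*

**Comments.** 1. The theorem replaces the two limits in GH, over iterations and over grids, by one finite bound. Both the number of iterations and the number of histograms among which nature chooses are bounded independently of $T$ and $N$.

2. Part (i) has no failure probability, because the random draws of the algorithm are part of the rule and are accounted for in $R$.

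3. The rule is evaluated at the observed sample and is never tabulated. Even a table indexed by success counts would have $\prod_t(N_t+1)$ entries.

4. We have not optimized the powers of $\eta$. The exponent of $1/\varepsilon$ that the proof yields exceeds 100.

### 2.3 Coarsening

Theorem 1 extends to outcomes in $[0,1]$ by the coarsening argument of Schlag (2006), Stoye (2009), and GH (Proposition 2). Replace each outcome $Y$ by a Bernoulli$(Y)$ draw and apply $\delta^\varepsilon$. The new sample is binary with the same means, so maximal regret is at most $V+\varepsilon\rho$. Since every binary rule can be used in this way and nature can still choose binary outcomes, the value remains $V$. The additional cost is $O(N)$.

## 3 Treatment assignment with unbalanced samples and when testing innovations

Consider the two leading examples of GH, now with any $T$ and any sample sizes. With unrestricted means, $M=[0,1]^T$, and we put $\kappa=1/2$. When testing innovations, $M=[0,1]^{T-1}\times\{\mu_T\}$ with $0<\mu_T<1$, and we put $\kappa=\min\{\mu_T,1-\mu_T\}$.

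**Proposition 2.** *In both examples $V\ge\kappa\rho/16$. Consequently, Theorem 1 applied with accuracy $\kappa\varepsilon/16$ gives a rule with maximal regret at most $(1+\varepsilon)V$ and, with probability at least $1-\lambda$, a number $\hat V$ with $|\hat V-V|\le\varepsilon V$.*

**Comment.** GH note that a fixed additive tolerance loses its meaning as the samples grow, because $V$ tends to zero. Here the tolerance is relative, and the size of the reduced game is still bounded independently of the sample sizes.

### 3.1 Linear restrictions on nature's strategy space

GH also consider restrictions that link two means, such as $0.9\mu_1\le\mu_2\le1.2\mu_1$. With many treatments, restrictions of this kind change the complexity of the problem.

**Proposition 3.** *Consider testing $k=T-1$ innovations, with $k$ observations on each, against a status quo with mean $3/4$. Let $M$ be further restricted by a list of inequalities $\mu_s+\mu_t\le1$. It is NP-hard to approximate $V$ within any constant factor. It is also NP-hard to approximate $V$ within an additive error of $\rho/300$, where $\rho=\sqrt{\log(1+k)/k}$.*

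**Comment.** The proposition applies to any procedure that reports close upper and lower bounds on the value. It does not exclude a good rule that comes without such bounds.

## 4 Conclusion

With fixed sample sizes and interval restrictions on the means, a rule that is minimax regret up to any fixed accuracy can be applied in time almost linear in the size of the data, however many treatments there are. Three questions remain open. The first is whether the cost can also be made polynomial in $1/\varepsilon$. The second is whether the error can be made relative uniformly over all intervals, since narrow intervals can make $V$ much smaller than $\rho$. The third is whether the reduction extends to random assignment, where nature does not know the sample sizes.

## 5 Appendix

Throughout, $\eta\le1/100$. We use Hoeffding's inequality, Pinsker's inequality $\operatorname{kl}(p,q)\ge2(p-q)^2$, and Chernoff's bound in the following form. If $\hat p$ is the mean of $k$ independent Bernoulli$(p)$ draws, then $P(\hat p>p,\ k\operatorname{kl}(\hat p,p)\ge\beta)\le e^{-\beta}$, and likewise with $\hat p<p$.

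**Proof of Lemma 1.** If $\rho=1$, use $Z\le1$. Otherwise, Hoeffding's inequality and (2.4) give, for $v\ge1$,
$$P(Z^2>v\rho^2)\le2\sum_{t\ge1}(1+t)^{-2v}\le1.3\cdot4^{1-v}.$$
Hence $EZ^2\le(1+1.3/\log4)\rho^2\le2\rho^2$. The treatment picked by the ES rule has a mean within $2Z$ of the best. $\square$

**Proof of Lemma 2.** Put $d=\phi(y)-\phi(x)\ge0$. Take any rule $\delta$ for the original problem. Given means for the treatments outside $S$, it induces a rule in $G$ as follows. For $t\in S$, arrange $X_t$ ones and $m_t-X_t$ zeros in random order and keep the first $N_t$. Simulate the samples of the other treatments from the given means. Apply $\delta$, and report action $0$ if it picks a treatment outside $S$.

For an option of kind (a), $d=0$. Give each $t\notin S$ the mean $a_t\le\phi(x)$. The resulting vector $\mu$ is in $M$, and $\max_t\mu_t\ge c=\phi(y)-\tau$. So the induced rule has risk at most $R(\delta,\mu)+\tau$, and $v(G)\le V+\tau\le V+\eta\rho$.

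For kind (b) let $A$ be the crowded bin, and for kind (c) let $A=A_t$. Put $r=|A|$. The set $A$ is disjoint from $S$, and $c\le x\le y\le b_s$ for all $s\in A$. By (2.5), $\phi(x)$ and $\phi(y)$ lie in $[a_s+\tau,b_s-\tau]$.

Draw $s$ uniformly from $A$. Give it mean $\phi(y)$, give the other members of $A$ mean $\phi(x)$, and put all remaining treatments outside $S$ at the lower ends of their intervals. The resulting vector is in $M$, and its largest entry is the maximum in (2.6). Apart from $s$, no treatment outside $S$ has a mean above $\phi(x)$. Therefore the induced rule has risk at $\gamma$ of at most
$$\max_{\mu\in M}R(\delta,\mu)+d\,P(\delta\text{ picks }s).\tag{5.1}$$
It suffices to show that $d\le\rho$ and that the last term is at most $\eta\rho$.

Fix $\gamma$. Let $P_s$ be the law of the data given $s$, let $P_0$ be the law when all members of $A$ have mean $\phi(x)$, and let $\mathcal L_s=dP_s/dP_0$. Since $\sum_{s\in A}P_0(\delta\text{ picks }s)\le1$, for every $\lambda>0$,
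$$P(\delta\text{ picks }s)=\frac1r\sum_{s\in A}P_s(\delta\text{ picks }s)\le\max_{s\in A}P_s(\mathcal L_s>\lambda)+\frac\lambda r.\tag{5.2}$$

For kind (b), we have $d\le1=\rho$ and $N_s\le B$, so $\mathcal L_s\le\tau^{-B}$. With $\lambda=\tau^{-B}$, the bound (5.2) is at most $(2\eta^{-2}e^{-1/\eta})^B\le\eta$.

For kind (c), let $m=m_t$, so that $N_s\le m$ for all $s\in A$. Put $K=m\operatorname{kl}(\phi(y),\phi(x))$. Joint convexity gives $\operatorname{kl}(\phi(y),\phi(x))\le(1-\eta)\operatorname{kl}(y,x)$. Together with Pinsker's inequality and $(1+\eta/4)^2(1-\eta)\le1-\eta/2$, this yields
$$2md^2\le K\le(1+\eta/4)(1-\eta)\beta_t\le(1-\eta/2)\log r+\eta^4\rho^2m.\tag{5.3}$$
The set $A$ contains a label that is at least $r$. If $\rho<1$, then (2.4) gives $\log r\le\rho^2m$, and (5.3) gives $d\le\rho$. If $\rho=1$, then $d\le\rho$ is trivial.

If $d\le\eta\rho$ we are done. Otherwise $K\ge2\eta^2\rho^2m\ge2\eta^{-9}$. The last term in (5.3) is then at most $\eta^2K/2$, and therefore
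$$\log r\ge(1+\eta/3)K.$$
Let $v_-$ and $v_+$ be the minimum and maximum of $v(1-v)$ on $[\phi(x),\phi(y)]$. We have $v_-\ge\tau(1-\tau)\ge\eta^2\rho/3$ and $v_+\le v_-+\rho$, so $v_+/v_-\le4\eta^{-2}$. Moreover,
$$K=m\int_{\phi(x)}^{\phi(y)}\frac{\phi(y)-v}{v(1-v)}\,dv\ge\frac{md^2}{2v_+}.$$
The log odds of $\phi(y)$ and $\phi(x)$ differ by at most $d/v_-$. Thus, under $P_s$, the variable $\log\mathcal L_s$ has mean at most $K$ and variance at most $mv_+d^2/v_-^2\le32\eta^{-4}K$. Take $\lambda=e^{(1+\eta/6)K}$. By Chebyshev's inequality, (5.2) is at most
$$\frac{1152}{\eta^6K}+e^{-\eta K/6}\le576\eta^3+\exp(-\eta^{-8}/3)\le\eta.\qquad\square$$

**Proof of Lemma 3.** The density $f$ of $\theta+\zeta$ is continuous and vanishes outside $[\theta-\xi,\theta+\xi]$. Its Fourier transform at $\lambda$ is
$$e^{-\mathrm i\lambda\theta}\Big(\frac{\sin(\lambda h/2)}{\lambda h/2}\Big)^D,$$
which has a zero of order $D$ at each nonzero multiple of $2\pi/h$. For a polynomial $q$ of degree less than $D$, the transform of $qf$ therefore vanishes at these points. Hence the continuous periodic function $v\mapsto h\sum_{j\in\mathbb Z}(qf)(v+jh)$ is constant, with value $\int qf$. Taking $v=0$ shows that $P(\gamma=jh)=hf(jh)$ defines a probability distribution, and that $\gamma-\theta$ and $\zeta$ have the same moments of order less than $D$.

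The likelihood ratio of $m$ Bernoulli draws $Y_1,\dots,Y_m$ under $\theta+\Delta$ relative to $\theta$ is
$$\prod_{i=1}^m\Big(1+\Delta\frac{Y_i-\theta}{\theta(1-\theta)}\Big)=\sum_{j=0}^m\Delta^jF_j(Y).$$
Under $\theta$ the $F_j$ are orthogonal, with $EF_j^2=\binom mj(\theta(1-\theta))^{-j}\le(4\xi^2)^{-j}$. The likelihood ratios of the two mixtures differ by
$$\sum_{D\le j\le m}\big(E\zeta^j-E(\gamma-\theta)^j\big)F_j.$$
This difference has second moment at most $4\sum_{j\ge D}4^{-j}\le16\cdot4^{-D}$. The total variation distance is at most half its $L^2$ norm, hence at most $2^{1-D}$. $\square$

**Proof of Proposition 1.** Posterior means are well defined because $\Gamma_t\subset(0,1)$.

**(i)** Losses are nonnegative. The inverse of $\psi$ is $\sin^2$, which is 1-Lipschitz, so $\Gamma$ has diameter at most $6\omega+2\xi\le7\omega$.

If a Bayes response picks $i\in S$, then $\phi(x)\le\max\Gamma$. By Lemma 2, $\phi(y)\le\max\Gamma+\rho$, and the loss is at most $7\omega+\rho\le8\omega$. If it picks $0$ and $S\neq\emptyset$, then $\phi(x)\ge\min\Gamma$, and the loss is at most $\max\{\rho,7\omega\}$. If $S=\emptyset$, the loss is at most $\rho$.

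**(ii)** By (i), $g_H^n\in[0,1]$. For any such sequence, exponential weights satisfy (Cesa-Bianchi and Lugosi (2006, Theorem 2.2))
$$\max_H\sum_ng_H^n-\sum_n\sum_Hp_H^ng_H^n\le\frac{\log|\mathcal H|}\alpha+\frac{\alpha J}8\le\sqrt{\frac{J\log Q}2}.$$
By the choice of $J$, it follows that $8\omega J^{-1}\sum_ng_H^n\le\hat v+\eta\rho$ for every $H$.

The prior $\nu^n$ and the tie-breaking are invariant under permutations within classes. So the risk of $\delta^n$ is the same at all vectors with histogram $H$, and it equals the conditional expectation of $8\omega g_H^n$ given the earlier iterations. Taking expectations, the output rule has risk at most $E\hat v+\eta\rho$ at every $\gamma$. In particular, $v(G)\le E\hat v+\eta\rho$.

The conditional expectation of $8\omega\sum_Hp_H^ng_H^n$ is the Bayes risk under $\nu^n$, which is at most $v(G)$. Thus $E\hat v\le v(G)$.

**(iii)** On $\psi(W)$ the derivative of $\sin^2$ is at most $\sin2z+6\omega\le2\sigma+12\omega$. Since $\omega/\sigma\le2\eta^{-10}$, the length of $W$ is at most $6\omega(2\sigma+12\omega)\le C\rho\sigma\eta^{-19}$. As $h=\frac23\eta^{19}\rho\sigma$, we obtain $|\Gamma|\le C\eta^{-38}$.

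Each $\Gamma_t$ consists of consecutive points of $\Gamma$, which leaves at most $|\Gamma|^2$ possibilities. Core treatments with $N_t<N_*$ contribute at most $N_*$ values of $m_t$. A core treatment with $N_t\ge N_*$ exists only if $\rho<1$, and then $\log2\le N_t\rho^2\le B$. Such treatments contribute at most $C\eta^{-1}\log B$ values. The number $\bar k$ of classes is therefore at most $\eta^{-C}$, and
$$|\mathcal H|\le(e^L+1)^{\bar k|\Gamma|}\le\exp(\eta^{-C}).\tag{5.4}$$
This gives the bound on $J$.

It remains to compute posterior means. Let $k(t)$ be the class of $t$, and consider the following polynomial in formal variables $U_{k,v}$:
$$\prod_{t\in S}\ \sum_{v\in\Gamma_t}v^{X_t}(1-v)^{m_t-X_t}\,U_{k(t),v}.$$
Up to a factor that depends on $X$ only, the coefficient of $\prod_{k,v}U_{k,v}^{H_{k,v}}$ is the sum of the likelihoods of all vectors with histogram $H$. The number of such vectors is a product of multinomial coefficients. Dividing by this number, weighting by $p_H^n$, and summing over $H$ gives the denominator in Bayes' rule. Inserting an extra factor $v$ in the sum for treatment $t$ gives the numerator of the posterior mean of $\gamma_t$.

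Multiply out one factor at a time. The number of coefficients at each stage obeys the bound in (5.4). A Bayes response therefore costs at most $\exp(\eta^{-C})$ operations, and $J|\mathcal H|+1$ of them are needed. The remaining steps obey a bound of the same form. $\square$

**Proof of Theorem 1.** Let $\mathcal G$ be the finite family of reduced games whose level $z$ is $0$, $\psi(1/2)$, or $\psi(j/q_t)$ for a core $t$ with $q_t\ge1$ and an integer $0\le j\le q_t$. It contains every game that Algorithm 2 can produce. Put $v^*=\max_{G\in\mathcal G}v(G)$. By Lemma 2, $v^*\le V+\eta\rho$. We show that
$$R(\delta^\varepsilon,\mu)\le v^*+27\eta\rho\quad\text{for all }\mu\in M,\tag{5.5}$$
which implies the regret bound in (i).

Fix $\mu\in M$. Write $\theta_t=\phi(\mu_t)$ and $\ell(t)=\max_s\mu_s-\mu_t$. Extend the sample of each core treatment to an infinite i.i.d. sequence. The *ideal version* of steps i)–iv) uses these sequences and the same auxiliary randomness as the actual algorithm. Denote its choice in step iv) by $\tilde t$. In Steps 1 and 2, the quantities $\tilde\theta_t$, $z$, $S$, and $X$ refer to the ideal version.

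*Step 1: each of the following four events fails with probability at most $\eta^2$.*

$\mathcal E_1$: *The selected outside option satisfies $\mu_o\ge x-\eta\rho$.*

This is automatic unless the option comes from a precise $t$ and has $x>c$. In that case $y\le\hat\mu_t$, and $x^-=\max\{c,x-\eta\rho\}$ satisfies $N_t\operatorname{kl}(y,x^-)>\beta_t$. Failure then implies $\mu_t<x^-<y\le\hat\mu_t$, hence $N_t\operatorname{kl}(\hat\mu_t,\mu_t)>\beta_t$. By Chernoff's bound, the failure probability is at most $\sum_{t\text{ precise}}e^{-\beta_t}$.

Among precise treatments with a common $m_t$, the one with the $i$-th largest $b_t$ has $|A_t|\ge i$. So the numbers $|A_t|^{-1-\eta/4}$ sum to at most $5/\eta$ over them. The precise treatments with $2^jB<N_t\rho^2\le2^{j+1}B$ have at most $4/\eta$ distinct values of $m_t$. Therefore
$$\sum_{t\text{ precise}}e^{-\beta_t}\le20\eta^{-2}\sum_{j\ge0}\exp(-2^j\eta^{-7})\le\eta^2.$$

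$\mathcal E_2$: *Every treatment outside the core has $\mu_t\le y+\eta\rho$.*

For negligible treatments and members of crowded bins, this follows from the maximality of $y$. For the precise treatments it suffices that $\hat\mu_t\ge\mu_t-\eta\rho$ for one fixed precise $t$ with the largest mean among them. This fails with probability at most $e^{-2\eta^2B}\le\eta^2$.

$\mathcal E_3$: *Every core treatment has $|\psi(\tilde\theta_t)-\psi(\theta_t)|\le\omega$.*

This is automatic if $\omega\ge\pi/2$. Otherwise $\rho<2\eta^9$, so by (2.4) every core treatment has $N_t\ge N_*$ and hence $q_t\ge\eta N_t/8$. By Jensen's inequality,
$$\operatorname{kl}(p,q)\ge-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)=-2\log\cos(\psi(p)-\psi(q))\ge(\psi(p)-\psi(q))^2.$$
By Chernoff's bound and (2.4), the failure probability is at most
$$\sum_{t\text{ core}}2e^{-q_t\omega^2}\le2\sum_{t\ge1}(1+t)^{-\eta^{-17}/8}\le\eta^2.$$

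$\mathcal E_4$: *For every core $t$, the ideal version uses at most $N_t$ observations.*

This is automatic for treatments with $N_t<N_*$. For the others, at most $m_t+q_t\le(1+\eta/2)N_t$ synthetic draws are made. The number of observations used is dominated by a $\operatorname{Bin}(m_t+q_t,1-\eta)$ variable, whose mean is at most $(1-\eta/2)N_t$. By Hoeffding's inequality it exceeds $N_t$ with probability at most $e^{-\eta^2N_t/4}\le e^{-2L}$. Summing over the core gives at most $e^{-L}\le\eta^2$.

On $\mathcal E_4$ the two versions agree, so $t'=\tilde t$.

*Step 2: regret of the ideal version.* Let $\mathcal F$ be generated by the data on the precise treatments and by the observations and coin flips used in step ii). It determines $G$ and the event $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. Condition on $\mathcal F$ and suppose that $\mathcal E$ holds.

If a core $t$ has $\psi(\tilde\theta_t)\ge z-2\omega$, then $\theta_t\in W$. By (2.5) and $\xi<\tau$, the nonempty set $h\mathbb Z\cap[\theta_t-\xi,\theta_t+\xi]$ is then contained in $\Gamma_t$, so $t\in S$. A core treatment with the largest mean has $\psi(\theta_t)\ge z-\omega$, and therefore belongs to $S$.

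For $t\in S$, the number $\sqrt{\theta_t(1-\theta_t)}=\frac12\sin2\psi(\theta_t)$ is at least $\frac12\sin2z-3\omega$. By (2.5) it is also at least $\sqrt{\tau/2}=\eta\sqrt\rho/2$. Hence it is at least $\sigma$. Since $m_t\le2B/\rho^2$,
$$m_t\xi^2\le2\eta\sigma^2\le\theta_t(1-\theta_t)/4.$$

Given $\mathcal F$, the $X_t$ are independent with the mixture laws $\operatorname{Bin}(m_t,\theta_t+\zeta_t)$. Apply Lemma 3 to each of them. The law of $X$ is within total variation distance $e^L2^{1-D}\le2e^{-L}$ of the law of the data in $G$ under a random state $\gamma$ that satisfies $|\gamma_t-\theta_t|\le\xi$ for all $t\in S$.

Define $\Lambda(i,\theta_S)$ by (2.6) with $\theta_t$ in place of $\gamma_t$ for $t\in S$. It is nonnegative and differs from $\Lambda(i,\gamma)$ by at most $2\xi$. By Proposition 1(i), it is at most $9\omega$ for every action the algorithm can pick. Proposition 1(ii) now gives
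$$E[\Lambda(i,\theta_S)\mid\mathcal F]\le v(G)+\eta\rho+2\xi+18\omega e^{-L}\le v^*+3\eta\rho.$$

On $\mathcal E$, all treatments outside the core have $\theta_t\le\phi(y)+\eta\rho$, and $\theta_o\ge\phi(x)-\eta\rho$. Since a best core treatment, if there is one, lies in $S$,
$$(1-\eta)\,\ell(\tilde t)=\max_t\theta_t-\theta_{\tilde t}\le\Lambda(i,\theta_S)+2\eta\rho.$$
Lemmas 1 and 2 give $v^*\le(3+\eta)\rho$, and so
$$E[\ell(\tilde t)1_{\mathcal E}]\le\frac{v^*+5\eta\rho}{1-\eta}\le v^*+9\eta\rho.\tag{5.6}$$

*Step 3: the exceptional events.* Let $\hat t$ be the treatment assigned in step v). We always have $\ell(\hat t)\le\rho/\eta+2Z$. If step v) overrules $t'$, then $\ell(\hat t)\le2Z$, and if in addition $2Z\le\rho/\eta$, then $\mu_{\hat t}\ge\mu_{t'}$. With $\mathcal E'=\mathcal E\cap\mathcal E_4$, it follows that
$$\ell(\hat t)\le\ell(\tilde t)1_{\mathcal E}+2Z\,1\{2Z>\rho/\eta\}+(\rho/\eta+2Z)(1-1_{\mathcal E'}).$$
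By Lemma 1, the second term has expectation at most $4\eta EZ^2/\rho\le8\eta\rho$. By Step 1, $\mathcal E'$ fails with probability at most $4\eta^2$. The Cauchy–Schwarz inequality then bounds the expectation of the third term by $4\eta\rho+4\sqrt2\eta\rho\le10\eta\rho$. Adding (5.6) proves (5.5).

*Step 4: the cost.* Computing the sample means, sorting and classifying the treatments, and finding the largest $y$ take $O(N+T\log T+1/\eta)$ operations. The number $x$ is needed for the selected option only. It costs $O(T+1/\eta)$, because $\operatorname{kl}(y,\cdot)$ is monotone below $y$ and $y-x\le2\rho$ by Lemma 2. There are at most $2N$ synthetic draws. The grids, the shifts, and Algorithm 1 cost at most $\exp(\eta^{-C})$ by Proposition 1(iii). Since $1/\eta\le(2/\varepsilon)^7$, part (i) follows.

*Step 5: the value.* By (5.5) and Lemma 2, $|v^*-V|\le27\eta\rho$. There are $O(N+T)$ outside options and $O(N+T)$ levels. Given these, $v(G)$ depends on $S$ only through the number of its members in each class. So $\mathcal G$ is represented by a list of $F\le(N+T)^2\exp(\eta^{-C})$ games, which can be written down within a bound of the same form.

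For each listed game, average $\hat v$ over $\lceil32\eta^{-20}\log(2F/\lambda)\rceil$ independent runs of Algorithm 1. Let $\hat V$ be the largest average. Since $\hat v\in[0,8\omega]$, Hoeffding's inequality shows that, with probability at least $1-\lambda$, all averages are within $\eta\rho$ of their expectations. By Proposition 1(ii) we then have $|\hat V-v^*|\le2\eta\rho$, so $|\hat V-V|\le29\eta\rho\le\varepsilon\rho$. The operation count follows from Proposition 1(iii). $\square$

**Proof of Proposition 2.** Let $\bar\mu=1/2$ in the first example and $\bar\mu=\mu_T$ in the second, and put $d=\kappa\rho/4$. Then
$$\operatorname{kl}(\bar\mu\pm d,\bar\mu)\le\frac{d^2}{\bar\mu(1-\bar\mu)}\le\frac{\rho^2}{16}.$$
Let $t$ attain the maximum in (2.3). For all $s\le t$ we have $N_s\rho^2\le\log(1+t)$, hence $N_s\operatorname{kl}(\bar\mu\pm d,\bar\mu)\le\log(1+t)/16$.

Suppose $t\ge3$. Draw $s$ uniformly from $\{1,\dots,t\}$, give it mean $\bar\mu+d$, and give all other treatments mean $\bar\mu$. By Fano's inequality, any rule picks $s$ with probability at most
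$$\frac{\log(1+t)/16+\log2}{\log t}\le\frac34.$$
Thus $V\ge d/4$.

Suppose $t\le2$. Give treatment 1 mean $\bar\mu+d$ or $\bar\mu-d$, and give all others mean $\bar\mu$. By Pinsker's inequality and the triangle inequality, the two laws of the sample are within total variation distance $2\sqrt{(\log3)/32}\le1/2$. The two regrets of any rule therefore sum to at least $d/2$, and again $V\ge d/4=\kappa\rho/16$. $\square$

**Proof of Proposition 3.** Take a graph on $\{1,\dots,k\}$ and impose $\mu_s+\mu_t\le1$ for each edge $\{s,t\}$. Let $r$ be the size of a largest independent set, and put $\rho_r=\sqrt{\log(1+r)/k}$. We claim that for large $k$,
$$\rho_r/64\le V\le3\rho_r.\tag{5.7}$$

Nature may set the means of all innovations outside a largest independent set to zero. These innovations then yield no information and are dominated by the status quo, while the other $r$ means are unrestricted. Proposition 2 with $\kappa=1/4$ gives the lower bound.

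For the upper bound, fix $\mu\in M$. The set $A=\{t\le k:\mu_t>1/2\}$ is independent, so $|A|\le r$. The ES rule picks an innovation outside $A$ only if its sample mean is at least $3/4$. By Hoeffding's inequality this has probability at most $ke^{-k/8}$. Otherwise the rule loses at most $2\max_{t\in A}|\hat\mu_t-\mu_t|$, read as zero if $A$ is empty. Lemma 1, applied to $A$ and the status quo, bounds its regret by $2\sqrt2\rho_r+ke^{-k/8}$. This is at most $3\rho_r$ for large $k$.

By Zuckerman (2007), for every $\lambda\in(0,1/2)$ it is NP-hard to distinguish graphs with $r\ge k^{1-\lambda}$ from graphs with $r\le k^\lambda$. For large $k$, (5.7) gives $V\ge\rho\sqrt{1-2\lambda}/64$ in the first case and $V\le3\rho\sqrt{2\lambda}$ in the second. For small enough $\lambda$, the ratio of these bounds exceeds any given constant and their difference exceeds $\rho/100$. Both claims follow. $\square$
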